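\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}

\title{\LARGE \bf
A Short Proof of Velocity Consensus for Finite-Energy\\
Cluster Flocking on a Fixed, Connected Topology
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the velocity consensus theorem of Beaver and Malikopoulos, in a corrected form.
The topology is fixed and connected, and every agent stays within a fixed distance of the center of its neighbors for all time.
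Using only Taylor's formula and a maximum principle, we show that the velocities agree asymptotically whenever the total control energy is finite, and that they agree after a finite time whenever the controls consist of finitely many polynomial arcs.
Neither statement needs a condition on the flocking radius or on collision avoidance.
We also explain why a correction is necessary: an optimal infinite-horizon flock need not reach consensus in finite time, and a flock that replans over finite horizons on a directed cycle need not approach consensus at all.
\end{abstract}

\section{Introduction}

Most flocking controllers descend from the rules of Reynolds \cite{Reynolds}, and their convergence proofs rely on a feedback term that matches the velocities of neighboring agents \cite{OlfatiSaber,Tanner}.
Constraint-driven control \cite{Egerstedt} takes a different route, in which agents spend as little energy as their constraints allow.
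Beaver and Malikopoulos \cite{BM} applied this idea to cluster flocking. Their agents, called boids, only avoid collisions and stay within a distance $D$ of the center of their neighbors.
Their main result \cite[Theorem 2]{BM} states that, on a fixed and connected topology, the boids reach velocity consensus at some time $t_1$, provided $D$ is large enough that they are not permanently on safety-constrained arcs.

This paper derives consensus from a single observation.
The offset between a boid and the center of its neighbors is bounded. Its derivative therefore tends to zero if the control energy is finite, and vanishes if the offset is a polynomial.
That derivative is the difference between the boid's velocity and the mean velocity of its neighbors, so connectivity gives consensus.

The statement of the theorem needs some care.
It asserts consensus at a finite time, whereas the argument in \cite{BM} concludes asymptotic consensus, which is also how its authors later report the result \cite[Section 5]{Overview}.
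Read as a claim about every optimal flock, the finite-time assertion is false.
We prove the asymptotic assertion for every infinite-horizon solution, and the finite-time assertion for controls made of finitely many of the polynomial motion primitives of \cite{BM}.

For a fixed and connected topology with a hard flocking constraint, we contribute:
(1) a self-contained proof of asymptotic consensus under finite energy, and of finite-time consensus under finitely many polynomial arcs, for every $D$ (Theorem \ref{thm:main});
(2) a proof that, for finitely many primitives, the polynomial form need not be assumed if no boid ends on a safety-constrained arc (Corollary \ref{cor:primitives}); and
(3) two explicit examples showing that optimality cannot replace these finiteness conditions (Properties \ref{prp:spiral} and \ref{prp:mill}).

Section \ref{sec:prior} reviews the original argument and the ideas that we borrow.
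Section \ref{sec:problem} states the model.
Section \ref{sec:solution} gives the two examples, followed in Section \ref{sec:proof} by the proof, which does not depend on them.
Section \ref{sec:conclusion} concludes the paper.

\section{Constraint-Driven Flocking} \label{sec:prior}

The argument in \cite{BM} starts from a list of motion primitives obtained by Hamiltonian analysis.
A lemma shows that a boid moving faster than the center of its neighbors eventually activates its flocking constraint.
Sequences of activation times, for the fast boids and for the slowest boid, are then used to equalize the speeds.
The passage from equal speeds to equal velocities is left to an analogous argument, and active safety constraints are treated as a separate case.
We know of no other proof. A later paper \cite{Predator} studies a reactive variant of the model and does not prove a consensus theorem.
Our proof of Theorem \ref{thm:main} uses no optimality conditions, activation times, comparison of speeds, or case analysis for safety.

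Our tools are classical.
Bounding a first derivative by a function and its second derivative through Taylor's formula is the method of Landau \cite{Landau}. Farkas and Wegner \cite{Farkas} use a similar estimate in their direct proof of Barb\u{a}lat's lemma.
Lemma \ref{lma:max} is a quantitative form of the discrete maximum principle, and the exact form of that principle is already applied to the speeds in \cite{BM}.
The intuition that a confined boid cannot differ in velocity from its neighbors for long is stated in \cite[Section 5]{Overview}.
For Cucker--Smale dynamics, spatial boundedness is known to imply alignment \cite[Theorem 2.1]{Byeon}, although that proof uses the alignment feedback.

The examples also have antecedents.
For two robots under the safety constraint, Kamm, Terpin, and D'Andrea \cite{Kamm} show that optimal constrained arcs can have variable relative speed, and they certify optimality by a cost comparison of the kind we use in Property \ref{prp:spiral}.
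The rotating polygon of Property \ref{prp:mill} is a familiar pattern in cyclic pursuit \cite{Marshall}.

\section{Problem Formulation} \label{sec:problem}

We work in the setting of \cite[Section IV-A]{BM}, where the slack variables are zero and the bounds on speed and control are removed.
The boids are indexed by $\mathcal{A}=\{1,\dots,N\}$, $N\geq2$, and move in $\mathbb{R}^2$ according to
\begin{equation} \label{eq:dynamics}
    \dot{\mathbf{p}}_i(t)=\mathbf{v}_i(t), \qquad \dot{\mathbf{v}}_i(t)=\mathbf{u}_i(t),
\end{equation}
with locally integrable controls $\mathbf{u}_i$.

\begin{definition}[Offset]
Let $\mathcal{N}_i\subseteq\mathcal{A}\setminus\{i\}$ be a set of $k\geq1$ nearest neighbors of boid $i$.
The \emph{neighborhood center} and the \emph{offset} of boid $i$ are
\begin{equation} \label{eq:offset}
    \mathbf{c}_i=\frac1k\sum_{j\in\mathcal{N}_i}\mathbf{p}_j, \qquad \mathbf{s}_i=\mathbf{p}_i-\mathbf{c}_i .
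\end{equation}
\end{definition}

For a flocking radius $D>0$ and a boid radius $R>0$, the \emph{task} and \emph{safety} constraints are
\begin{align}
    \|\mathbf{s}_i(t)\| &\leq D, \label{eq:task}\\
    \|\mathbf{p}_i(t)-\mathbf{p}_j(t)\| &\geq 2R, \quad j\neq i. \label{eq:safety}
\end{align}

\begin{problem} \label{prb:flocking}
Given its initial state and the trajectories of the other boids, each boid $i\in\mathcal{A}$ minimizes
\begin{equation}
    J_i=\frac12\int_{t^0}^{t^f}\|\mathbf{u}_i(t)\|^2\,dt
\end{equation}
subject to \eqref{eq:dynamics}, \eqref{eq:task}, and \eqref{eq:safety}.
\end{problem}

A \emph{solution} is a family of $N$ trajectories, each of which attains a finite minimum given the others.
We use two standing assumptions, both from the setting of \cite[Theorem 2]{BM}.

\begin{assumption} \label{as:graph}
The sets $\mathcal{N}_i$ are constant, and the topology is connected, i.e., every boid can be reached from every other boid by steps $i\to j$ with $j\in\mathcal{N}_i$.
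\end{assumption}

This is the notion of connectivity in \cite[Definitions 1 and 2]{Overview}. The neighbor relation need not be symmetric.

\begin{assumption} \label{as:task}
Every boid satisfies \eqref{eq:task} for all $t\geq0$.
\end{assumption}

Assumption \ref{as:task} says that the task is a hard constraint. It does not restrict how, or in which order, the boids plan.

\subsection{The Horizon Problem}

In \cite{BM}, Problem \ref{prb:flocking} is posed on a finite horizon, but the consensus argument lets $t\to\infty$.
A single finite horizon cannot suffice, since two boids that drift apart slowly enough will simply coast until $t^f$.
The motion must therefore be continued to $[0,\infty)$, and there are two natural ways to do so.

The first is to take $t^0=0$ and $t^f=\infty$.
Finite energy is then part of what it means to solve Problem \ref{prb:flocking}, because an infinite minimum would make every feasible control optimal.
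The second is to replan repeatedly, for which \cite{BM} does not derive a controller.
Our theorem covers every replanning scheme that maintains Assumptions \ref{as:graph} and \ref{as:task} and spends finite total energy. Property \ref{prp:mill} shows that consensus can fail otherwise.

Finally, \cite{BM} describes the optimal controls as concatenations of four \emph{motion primitives}:
\begin{enumerate}
    \item coasting, $\mathbf{u}_i=\mathbf{0}$;
    \item an unconstrained arc, $\mathbf{u}_i=\mathbf{a}t+\mathbf{b}$;
    \item a safety-constrained arc, $\mathbf{u}_i=\mathbf{u}_j$ with $j\in\mathcal{N}_i$;
    \item a task-constrained arc, $\mathbf{u}_i=\ddot{\mathbf{c}}_i$.
\end{enumerate}
The proof of \cite[Lemma 3]{BM} takes all four to be polynomial in time. The number of arcs is not specified there, and our finite-time conclusion is for the case where it is finite.

\section{Optimal Solution Properties} \label{sec:solution}

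We begin with two examples that determine what a consensus theorem can claim.
In both, we identify $\mathbb{R}^2$ with $\mathbb{C}$, write $\iota$ for the imaginary unit, and keep the dot for the real inner product.
If boid $i$ deviates to $\mathbf{p}_i+\mathbf{w}$, where $\mathbf{w}(0)=\dot{\mathbf{w}}(0)=\mathbf{0}$ and $\ddot{\mathbf{w}}\in L^2$, then its cost changes by
\begin{equation} \label{eq:change}
    \int_0^{t^f}\mathbf{u}_i\cdot\ddot{\mathbf{w}}\,dt+\frac12\int_0^{t^f}\|\ddot{\mathbf{w}}\|^2\,dt .
\end{equation}
Thus, a feasible trajectory of finite cost is the unique minimizer if the first integral is nonnegative for every feasible deviation.

\begin{property} \label{prp:spiral}
For every $D>2R$, Problem \ref{prb:flocking} on $[0,\infty)$ has a solution with $N=2$ and $k=1$ in which the safety constraint is never active and $\mathbf{v}_1(t)\neq\mathbf{v}_2(t)$ for all $t$.
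\end{property}

\begin{proof}
Let
\begin{equation}
    \mathbf{p}_1(t)=-\mathbf{p}_2(t)=\tfrac{D}{2}\,e^{\iota\ln(1+t)} .
\end{equation}
The boids are always at distance $D$, and their relative speed is $D/(1+t)>0$.
We have $\|\mathbf{u}_1\|=O(t^{-2})$ and $\|\dot{\mathbf{u}}_1\|=O(t^{-3})$, so the cost is finite.
Since $\iota(\iota-1)(\iota-2)(\iota-3)=-10$, we also have $\ddot{\mathbf{u}}_1=-10(1+t)^{-4}\mathbf{p}_1$.

A feasible deviation of boid $1$ satisfies $\|2\mathbf{p}_1+\mathbf{w}\|\leq D=\|2\mathbf{p}_1\|$. Hence $\mathbf{p}_1\cdot\mathbf{w}\leq0$ and $\|\mathbf{w}\|\leq2D$.
Moreover, $\|\dot{\mathbf{w}}(t)\|\leq\sqrt{t}\,\|\ddot{\mathbf{w}}\|_{L^2}$.
Two integrations by parts therefore leave no boundary terms, and
\begin{equation}
    \int_0^\infty\mathbf{u}_1\cdot\ddot{\mathbf{w}}\,dt
    =-10\int_0^\infty\frac{\mathbf{p}_1\cdot\mathbf{w}}{(1+t)^4}\,dt\geq0 .
\end{equation}
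By \eqref{eq:change}, boid $1$ is optimal, and by symmetry so is boid $2$.
\end{proof}

Here the task constraint is always active, yet $\mathbf{u}_1=-\ddot{\mathbf{c}}_1\neq\ddot{\mathbf{c}}_1$.
The four primitives thus do not describe every solution, and finite-time consensus does not follow from optimality.
The next example concerns replanning.

\begin{property} \label{prp:mill}
There is a flock with $N=4$ and $k=1$ that satisfies Assumptions \ref{as:graph} and \ref{as:task}, never activates the safety constraint, and follows on each interval $[2n,2n+2]$, $n=0,1,\dots$, a solution of Problem \ref{prb:flocking} for the horizon $[2n,2n+3]$, while the relative speeds of neighbors stay bounded away from zero.
\end{property}

\begin{proof}
Let $D=416$, $R=1$, and $\mathcal{N}_j=\{j+1\}$, with indices modulo $4$.
For $t\in[0,3]$, let $\mathbf{p}_j(t)=\iota^j g(3-t)$, where
\begin{equation}
    g(\sigma)=3\sigma^3+(-45+96\iota)\sigma-208(1+\iota).
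\end{equation}
The boids form a square of side $\|\mathbf{s}_j\|=\sqrt2\,|g|$, and each follows one of its two equidistant nearest neighbors.
On $[0,3]$ we have $\operatorname{Re}g\leq-208$, so \eqref{eq:safety} holds strictly.
Also, $|g(\sigma)|^2-|g(0)|^2=\sigma Q(\sigma)$, where
\begin{align*}
    Q(\sigma)&=9\sigma^5-270\sigma^3-1248\sigma^2+11241\sigma-21216\\
    &\leq 3981\sigma-13200<0 .
\end{align*}
The first inequality uses $\sigma^5\leq9\sigma^3$, then $\sigma^3\geq12\sigma-16$ and $\sigma^2\geq4\sigma-4$.
As $\sqrt2\,|g(0)|=D$, \eqref{eq:task} holds.

Next, $\mathbf{s}_j(3)=-D\iota^j$, so every feasible deviation of boid $j$ has $\iota^j\cdot\mathbf{w}(3)\geq0$.
Since $\mathbf{u}_j(t)=18(3-t)\iota^j$,
\begin{equation}
    \int_0^3\mathbf{u}_j\cdot\ddot{\mathbf{w}}\,dt=18\,\iota^j\cdot\mathbf{w}(3)\geq0,
\end{equation}
and the four trajectories solve Problem \ref{prb:flocking} on $[0,3]$.

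Finally, the unit complex number $q=(55+48\iota)/73$ satisfies
\begin{align*}
    g(1)&=-250-112\iota=q\,(-262+80\iota)=q\,g(3),\\
    g'(1)&=-36+96\iota=q\,(36+96\iota)=q\,g'(3).
\end{align*}
The state at $t=2$ is therefore the initial state rotated by $q$.
Problem \ref{prb:flocking} is invariant under rotations and time shifts, so the construction repeats indefinitely.
Throughout, $\|\mathbf{v}_j-\mathbf{v}_{j+1}\|=\sqrt2\,|g'|\geq96\sqrt2$.
\end{proof}

This flock uses only unconstrained arcs, but it uses infinitely many of them and spends infinite energy.

\subsection{Consensus on a Fixed and Connected Topology} \label{sec:proof}

We now prove the consensus theorem. Lemma \ref{lma:max} states that vectors which are close to their neighborhood averages are close to each other.
Let $K=k+k^2+\dots+k^{N-1}$.

\begin{lemma} \label{lma:max}
Under Assumption \ref{as:graph}, if $\mathbf{y}_1,\dots,\mathbf{y}_N\in\mathbb{R}^2$ satisfy
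$\|\mathbf{y}_i-\frac1k\sum_{j\in\mathcal{N}_i}\mathbf{y}_j\|\leq\varepsilon$
for all $i$, then $\|\mathbf{y}_i-\mathbf{y}_j\|\leq K\varepsilon$ for all $i,j$.
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf{e}$, and let $d_i=\max_l(\mathbf{e}\cdot\mathbf{y}_l)-\mathbf{e}\cdot\mathbf{y}_i\geq0$.
For every $j\in\mathcal{N}_i$,
\begin{equation}
    d_j\leq\sum_{l\in\mathcal{N}_i}d_l\leq k(d_i+\varepsilon).
\end{equation}
Some boid has $d_i=0$, and every boid is reached from it in at most $N-1$ steps, so $d_j\leq K\varepsilon$ for all $j$.
Thus $\mathbf{e}\cdot(\mathbf{y}_i-\mathbf{y}_j)=d_j-d_i\leq K\varepsilon$ for all $i$, $j$, and $\mathbf{e}$.
\end{proof}

\begin{theorem} \label{thm:main}
Let Assumptions \ref{as:graph} and \ref{as:task} hold, with any $D>0$.

(a) If $\int_0^\infty\|\mathbf{u}_i\|^2dt<\infty$ for every boid, as in every solution of Problem \ref{prb:flocking} on $[0,\infty)$, then $\mathbf{v}_i(t)-\mathbf{v}_j(t)\to\mathbf{0}$ as $t\to\infty$ for all $i,j\in\mathcal{A}$.

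(b) If every offset is a polynomial on $[t_1,\infty)$, as happens after the last junction when the controls consist of finitely many polynomial arcs, then $\mathbf{v}_i(t)=\mathbf{v}_j(t)$ for all $t\geq t_1$ and all $i,j\in\mathcal{A}$.
\end{theorem}

\begin{proof}
Since $\dot{\mathbf{s}}_i=\mathbf{v}_i-\frac1k\sum_{j\in\mathcal{N}_i}\mathbf{v}_j$, Lemma \ref{lma:max} gives
\begin{equation} \label{eq:reduction}
    \|\mathbf{v}_i(t)-\mathbf{v}_j(t)\|\leq K\max_{l\in\mathcal{A}}\|\dot{\mathbf{s}}_l(t)\| .
\end{equation}

(a) For $h>0$, Taylor's formula reads
\begin{equation*}
    h\,\dot{\mathbf{s}}_i(t)=\mathbf{s}_i(t+h)-\mathbf{s}_i(t)-\int_0^{h}(h-\tau)\,\ddot{\mathbf{s}}_i(t+\tau)\,d\tau .
\end{equation*}
By \eqref{eq:task} and the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:landau}
    \|\dot{\mathbf{s}}_i(t)\|\leq\frac{2D}{h}+\Big(\frac h3\int_t^\infty\|\ddot{\mathbf{s}}_i\|^2\,d\tau\Big)^{1/2}.
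\end{equation}
The function $\ddot{\mathbf{s}}_i=\mathbf{u}_i-\frac1k\sum_{j\in\mathcal{N}_i}\mathbf{u}_j$ is square integrable, so the last term tends to zero as $t\to\infty$.
As $h$ is arbitrary, $\dot{\mathbf{s}}_i(t)\to\mathbf{0}$, and \eqref{eq:reduction} gives the claim.

(b) A polynomial that is bounded on $[t_1,\infty)$ is constant. By \eqref{eq:task}, the right side of \eqref{eq:reduction} is therefore zero for $t\geq t_1$.
\end{proof}

Two refinements come at no extra cost.
First, let $E(t)=\max_i\int_t^\infty\|\mathbf{u}_i\|^2d\tau$. The integral in \eqref{eq:landau} is at most $4E(t)$, and optimizing over $h$ gives
\begin{equation} \label{eq:rate}
    \|\mathbf{v}_i(t)-\mathbf{v}_j(t)\|\leq K\big(18\,D\,E(t)\big)^{1/3}.
\end{equation}
The flock of Property \ref{prp:spiral} attains this bound up to the factor $3^{1/3}$ at all times.
Second, Theorem \ref{thm:main} remains true if just one boid $r$ can be reached from all the others. In that case, the proof of Lemma \ref{lma:max} gives $d_r\leq K\varepsilon$ for every $\mathbf{e}$. Hence $\|\mathbf{y}_i-\mathbf{y}_r\|\leq K\varepsilon$ for all $i$, and the lemma holds with $2K$ in place of $K$.

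With the primitives taken to be polynomial, as in \cite{BM}, Theorem \ref{thm:main}(b) covers every finite concatenation of them, including those that end on safety-constrained arcs.
If the hypothesis on $D$ in \cite{BM} is read as saying that no boid stays on such an arc forever, then the polynomial form need not be assumed.

\begin{corollary} \label{cor:primitives}
Let Assumptions \ref{as:graph} and \ref{as:task} hold. If each control consists of finitely many motion primitives, the last of which is not a safety-constrained arc, then all boids have the same velocity from the last junction time $t_1$ onward.
\end{corollary}

\begin{proof}
Let $\mathcal{F}$ be the set of boids that end on primitive 1) or 2). On $[t_1,\infty)$, their controls are affine, while
\begin{equation} \label{eq:harmonic}
    \mathbf{u}_i=\frac1k\sum_{j\in\mathcal{N}_i}\mathbf{u}_j, \quad i\notin\mathcal{F}.
\end{equation}
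If $\mathcal{F}$ is empty, then $\ddot{\mathbf{s}}_i=\mathbf{0}$ for all $i$.
Otherwise, consider a scalar solution of \eqref{eq:harmonic} that vanishes on $\mathcal{F}$.
A maximum at a boid outside $\mathcal{F}$ is shared by all of its neighbors, so by connectivity the maximum is attained on $\mathcal{F}$. The same holds for the minimum, and the solution is zero.
The linear system \eqref{eq:harmonic} therefore expresses every control as a fixed linear combination of the controls in $\mathcal{F}$, so all controls are affine.
In both cases the offsets are polynomials, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\section{Concluding Remarks} \label{sec:conclusion}

We showed that, on a fixed and connected topology, velocity consensus in the model of \cite{BM} follows from the task constraint and one finiteness condition.
Finite energy gives asymptotic consensus, and finitely many polynomial arcs give consensus in finite time.
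The safety constraint and the size of $D$ play no role in either statement.
The two examples show that optimality alone gives neither finite-time consensus on an infinite horizon nor asymptotic consensus under replanning.

Several questions remain.
Property \ref{prp:mill} uses a directed cycle with ties between nearest neighbors, and it would be useful to know which topologies and replanning schemes keep the total energy finite.
We have also not determined whether an infinite-horizon solution made of infinitely many polynomial arcs can fail to reach consensus in finite time.
Finally, switching neighborhoods make the offsets discontinuous, so that case requires a further argument.

\end{document}
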